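# Sharp Uniform Convergence for Binary Relations on an Arbitrary Graph of Labeled Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a learned binary relation generalizes when $m$ of the pairs among $n$ independent instances are labeled. London, Huang and Getoor (2013) stated a Rademacher bound for this problem. We show that it fails as a uniform bound, and replace it with one that is two-sided for every graph of labeled pairs, every distribution and every symmetric loss class. We then consider classes that have VC dimension at most $v$ once either argument is fixed; their ordinary VC dimension may be infinite. For every graph with $m\ge v^7$ edges, we determine the worst-case rate of uniform convergence up to universal constants. On a $d$-regular graph it is $\sqrt{v/n}+v/d$, whereas bounds based on graph coloring need not converge at all. Under random subsampling the rate is $\sqrt{v/n}+vn/m$, with no restriction on the parameters. Consequently, $\Theta(v^2/\varepsilon^3)$ labeled pairs are necessary and sufficient for uniform accuracy $\varepsilon$.

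## 1 Introduction

Ranking, entity resolution and link prediction all ask for a function on pairs of instances. Usually only some of the pairs are labeled, and these form a graph $G$ on the sample. Examples that share an instance are dependent. The standard remedy colors the edges of $G$ so that each color class is a matching, and applies i.i.d. theory to each class. If $G$ has $m$ edges and maximum degree $\rho$, this treats the training set as about $m/\rho$ independent examples. A regular graph of any degree then receives the same guarantee as a perfect matching.

London, Huang and Getoor (2013) proposed a stronger bound, in which the complexity term benefits from all $m$ examples. We show that its symmetrization step is invalid and that the bound can fail. The question of what the additional edges contribute therefore needs a different answer.

After fixing the setting in Section 2, we introduce two graph parameters in Section 3. One is a norm $\kappa_v$ of the degree sequence. The other is the largest size $\nu_v$ of a subgraph of maximum degree at most $v$. In Section 4 we first prove a Rademacher bound that attaches signs to instances instead of examples, and that can be reversed (Theorem 1). We then prove our main result (Theorems 2 and 3). Over classes whose one-variable slices have VC dimension at most $v$, the worst-case expected uniform gap between risk and training error is

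$$\Theta\Big(\frac{\kappa_v+\nu_v}{m}\Big)\qquad\text{for every graph with } m\ge v^7 .$$

No logarithms are hidden, and all higher moments are determined as well. In Section 5 we remove the condition on $m$ for a random labeler (Theorem 4), and show that random subsampling makes the best possible use of a labeling budget. About $\sqrt v\,n^{3/2}$ random pairs achieve the same worst-case rate as all $\binom n2$ pairs.

### 1.1 Related Work

We adopt the model and the graphical viewpoint of London et al. (2013). Their stability bounds are a separate matter, which we do not address. The coloring approach to Rademacher complexity is due to Usunier et al. (2006), and Zhang and Amini (2022) survey its descendants. Theorem 1 is never worse than the coloring bound by more than a constant factor, and it converges in cases where that bound stays constant.

Wang et al. (2017, 2018) improve on coloring by reweighting the examples. Clémençon et al. (2016) show that $O(n)$ random pairs preserve the rate of the complete sample. These results assume that the class has bounded covering numbers or VC dimension as a class of functions of the *pair*. Maurer (2022) and Ke (2026) allow arbitrary graphs, but treat a single statistic.

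The closest results use the same dimension as we do. Livni and Mansour (2019) call it the graph VC dimension. They prove that $O(v/\varepsilon^2)$ instances suffice for uniform convergence when all pairs are used, and they observe that graphs of fixed degree separate this dimension from the ordinary one. Coregliano and Malliaris (2024, 2025, 2026) develop a PAC theory and a packing property for it, again with complete samples; see also Chernikov and Towsner (2020). The natural adaptation of the complete-sample argument to a $d$-regular graph gives $\sqrt{v/d}$. At $d=\sqrt{vn}$ this is the square root of the true rate. To our knowledge, sharp rates for incomplete samples were not known, even for $v=1$.

Several of our tools are classical. They include Hoeffding's decomposition and decoupling by a random bipartition (de la Peña and Giné, 1999), chaining for Rademacher chaos (Arcones and Giné, 1993), and double sampling (Haussler and Welzl, 1987). Signs attached to vertices appear in the symmetrization of complete exchangeable arrays (Davezies et al., 2021). The new step is a chain of approximations that are accurate at *every vertex* of a sparse graph, which controls the operator norms in the chaos.

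## 2 Preliminaries

The letters $c$ and $C$ denote positive universal constants that may change from line to line. We make no attempt to optimize them. Variables named $\sigma$ are independent uniform signs, independent of everything else. Function classes are nonempty and countable, so that all suprema are measurable.

### 2.1 Problem Setting

Instances $X_1,\dots,X_n$ are drawn independently from a distribution $\mu$ on $\mathcal X$. A *labeler* selects a set $E$ of $m\ge1$ ordered pairs $(i,j)$ with $i\ne j$, using each unordered pair at most once. The selection does not depend on the instances. For each $e=(i,j)\in E$, the labeler reveals the value of a target relation $r:\mathcal X^2\to\{\pm1\}$ at $Z_e=(X_i,X_j)$. The set $E$ is fixed until Section 5.

### 2.2 Generalization

Let $\mathcal F$ be a class of functions $\mathcal X^2\to[0,1]$, such as the 0-1 losses $\mathbf 1[h\neq r]$ of a hypothesis class. The risk of $f$ is $Pf=\iint f\,d\mu\,d\mu$. For any quantity $S(f)$ indexed by the class, write $\|S\|=\sup_{f\in\mathcal F}|S(f)|$. We bound the *uniform defect*

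$$D_E=\frac{\|S_E\|}{m},\qquad S_E(f)=\sum_{e\in E}\big(f(Z_e)-Pf\big).$$

Whichever hypothesis a learner returns, its risk is within $D_E$ of its training error.

**Definition 1 (Slice Dimension).** Let $v\geq1$ be an integer. A $\{0,1\}$-valued class has *slice dimension* at most $v$ if, for every $x$, both $\{f(x,\cdot):f\in\mathcal F\}$ and $\{f(\cdot,x):f\in\mathcal F\}$ have VC dimension at most $v$. A $[0,1]$-valued class has slice dimension at most $v$ if $\{\mathbf 1[f>t]:f\in\mathcal F\}$ does for each fixed $t$.

A hypothesis class and its 0-1 loss class have the same slice dimension. As an example, declare two points of $\mathbb R^q$ equivalent when they reach the same leaf of an axis-parallel decision tree of arbitrary size. These relations have infinite VC dimension. Their slices are boxes, so one can take $v=2q$.

Since $f=\int_0^1\mathbf 1[f>t]\,dt$, an upper bound on $\mathbb E\|S_E\|$ for all binary classes of slice dimension at most $v$ extends to $[0,1]$-valued classes. We call this *thresholding*.

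## 3 Graphical Representation

### 3.1 Training Data

Let $G=([n],E)$. Number the vertices so that their degrees, ignoring orientation, satisfy $\rho=d_1\ge d_2\ge\cdots$. Put $d_i=0$ for $i>n$.

**Definition 2 (Degree Norm and Matching Number).** For integers $p,v\ge1$, let

$$\tau_p=\Big(\sum_{i>p}d_i^2\Big)^{1/2},\qquad \kappa_p=\sum_{i\le p}d_i+\sqrt p\,\tau_p .$$

Let $\nu_v$ be the largest number of edges in a subgraph of $G$ of maximum degree at most $v$.

Cauchy–Schwarz and $\sum_i d_i=2m$ give the following, for every vertex set $U$:

$$\rho\le\kappa_p\le2\sqrt{p\rho m},\qquad \nu_v\le \frac{vn}2,\qquad \sum_{i\in U}d_i\le\kappa_v\max\Big\{1,\sqrt{|U|/v}\Big\}.\tag{1}$$

### 3.2 Dependency Structure

Define

$$f_1(x)=\int f(x,y)\,d\mu(y)-Pf,\qquad f_2(y)=\int f(x,y)\,d\mu(x)-Pf,$$

and $f_{12}(x,y)=f(x,y)-f_1(x)-f_2(y)-Pf$. Hoeffding's decomposition is $S_E=L_E+Q_E$, where

$$L_E(f)=\sum_{(i,j)\in E}\big(f_1(X_i)+f_2(X_j)\big),\qquad Q_E(f)=\sum_{e\in E}f_{12}(Z_e).$$

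If $f$ is symmetric, then $L_E(f)=\sum_i d_if_1(X_i)$. For $T\subseteq[n]$, write $X_T=(X_i)_{i\in T}$.

**Lemma 1.** *For every $p\ge1$, $(\mathbb E\|L_E\|^p)^{1/p}\le5(\mathbb E\|S_E\|^p)^{1/p}$.*

*Proof.* The average of $\mathbb E[S_E\mid X_T]$ over all $T\subseteq[n]$ is $L_E/2+Q_E/4$. Write $L_E=4(L_E/2+Q_E/4)-S_E$, and apply Jensen's inequality and the triangle inequality. ∎

### 3.3 Matching Properties

**Lemma 2.** *There is a vertex set $U$ with $|U|\le2\nu_v/v$ that meets all but at most $\nu_v$ edges. Moreover,*

$$\kappa_v+\nu_v\ge\tfrac12\min\{m,(vm)^{2/3}\}.\tag{2}$$

*Proof.* Take a subgraph attaining $\nu_v$, and let $U$ consist of its vertices of degree exactly $v$. Then $v|U|\le2\nu_v$. By maximality, every edge of $G$ that misses $U$ belongs to the subgraph.

Put $\Lambda=\kappa_v+\nu_v$. By (1),

$$m\le\nu_v+\sum_{i\in U}d_i\le\Lambda+\sqrt2\,\Lambda^{3/2}/v.$$

One of the last two terms is at least $m/2$, which gives (2). ∎

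## 4 Generalization Bounds

### 4.1 Concentration Inequalities

We use the following known results.

**(F1)** (Sauer, 1972.) A class of VC dimension at most $v$ has at most $(k+1)^v$ traces on $k$ points. If $k\ge v$, it has at most $(ek/v)^v$.

**(F2)** (Dudley, 1978; Haussler, 1995.) For such a class $\mathcal C$, any points $x_i$ and any reals $a_i$, the entropy integral and the VC packing bound give

$$\mathbb E\sup_{g\in\mathcal C}\Big|\sum_i a_i\sigma_ig(x_i)\Big|\le C\sqrt v\,\Big(\sum_i a_i^2\Big)^{1/2}.$$

**(F3)** (McDiarmid, 1989.) Suppose that changing the $i$th of its independent arguments changes $\Phi$ by at most $c_i$. Then $\mathbb Ee^{t(\Phi-\mathbb E\Phi)}\le\exp(t^2\sum c_i^2/8)$. Hence $\Pr[\Phi-\mathbb E\Phi>t]\le\exp(-2t^2/\sum c_i^2)$ for $t>0$.

**(F4)** (Hanson–Wright; see Rudelson and Vershynin, 2013.) For a real matrix $A$ indexed by $I\times J$, with $I$ and $J$ disjoint,

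$$\Pr\Big[\Big|\sum A_{ij}\sigma_i\sigma_j\Big|>t\Big]\le2\exp\big(-c\min\{t^2/\|A\|_{\rm F}^2,\ t/\|A\|_{\rm op}\}\big).$$

By a union bound and integration, any family of at most $e^H$ such matrices, with $H\ge1$, satisfies

$$\mathbb E\max_A\Big|\sum A_{ij}\sigma_i\sigma_j\Big|\le C\Big(\sqrt H\max_A\|A\|_{\rm F}+H\max_A\|A\|_{\rm op}\Big).$$

**(F5)** (Khintchine; Hitczenko, 1993.) We have $\mathbb E|\sum a_i\sigma_i|\ge c(\sum a_i^2)^{1/2}$. For integers $p\ge1$, we have $(\mathbb E|\sum d_i\sigma_i|^p)^{1/p}\ge c\kappa_p$.

**Lemma 3.** *For every integer $p\ge1$, with probability at least $1-e^{-2p}$, we have $\|S_E\|\le\mathbb E\|S_E\|+\kappa_p$. Also, $(\mathbb E\|S_E\|^p)^{1/p}\le\mathbb E\|S_E\|+C\kappa_p$.*

*Proof.* Changing $X_i$ changes $\|S_E\|$ by at most $d_i$. Let $\Phi$ be its conditional expectation given $(X_i)_{i>p}$. Then $\|S_E\|\le\Phi+\sum_{i\le p}d_i$. By (F3), $\Pr[\Phi-\mathbb E\Phi>t\tau_p]\le e^{-2t^2}$. Take $t=\sqrt p$ for the first claim, and integrate the tail for the second. ∎

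The next lemma is the classical double-sampling argument.

**Lemma 4.** *Let $Y_1,\dots,Y_{a+k}$ be exchangeable, with $a,k\ge1$. Let $\mathcal C$ be a binary class with at most $\Pi$ traces on any $a+k$ points. Let $b$ be the largest number of indices at which two members of $\mathcal C$ differ, among pairs that agree at the last $k$ points. Then, for $t\geq0$,*

$$\Pr\big[b\ln(1+k/a)\ge t\big]\le\Pi^2e^{-t}.$$

*In particular, $\mathbb Eb\le(1+2\ln\Pi)/\ln(1+k/a)$.*

*Proof.* Fix the points and permute them uniformly at random. There are at most $\Pi^2$ disagreement sets. One of size $s$ lands within the first $a$ positions with probability at most $(a/(a+k))^s$. Apply the union bound, and integrate $\min\{1,\Pi^2e^{-t}\}$. ∎

### 4.2 Rademacher Complexity

The generic bound of London et al. (2013) states that, with probability at least $1-\delta$,

$$Pf\le\frac1m\sum_{e\in E}f(Z_e)+\frac2m\,\mathbb E\Big\|\sum_{e\in E}\sigma_ef(Z_e)\Big\|+\sqrt{\frac{\rho+1}{2m}\ln\frac1\delta}.\tag{3}$$

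Its proof and its applications require this to hold for all $f\in\mathcal F$ at once. The proof swaps individual examples with ghost examples. Such a swap changes the joint distribution when examples share an instance.

**Proposition 1.** *Fix $\delta$ and let $n$ be large enough. On the complete graph, there are a symmetric class and a distribution such that, for every sample, some $f$ violates (3).*

*Proof.* Let $\mu$ be uniform on $[2n]$, and let $f_A(x,y)=(\mathbf 1_A(x)+\mathbf 1_A(y))/2$ for $A\subseteq[2n]$. If $A$ is the set of unsampled points, the training error is $0$ and the risk is at least $1/2$. The Rademacher term is at most

$$\frac1m\sum_i\mathbb E\Big|\sum_{e\ni i}\sigma_e\Big|\le\frac2{\sqrt{n-1}},$$

and the last term of (3) equals $\sqrt{\ln(1/\delta)/(n-1)}$. ∎

We therefore attach the signs to the objects that are independent.

**Definition 3 (Vertex Rademacher Complexity).**

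$$\mathfrak V_E(\mathcal F)=\frac1m\,\mathbb E\Big\|\sum_{(i,j)\in E}(\sigma_i+\sigma_j)f(X_i,X_j)\Big\|.$$

**Theorem 1.** *For every graph, distribution and $[0,1]$-valued class, $\mathbb ED_E\le2\mathfrak V_E(\mathcal F)$. For $\delta\in(0,1)$ and $p=\lceil\frac12\ln\frac1\delta\rceil$, with probability at least $1-\delta$,*

$$D_E\le2\mathfrak V_E(\mathcal F)+\kappa_p/m .$$

*Conversely, if every $f\in\mathcal F$ is symmetric, then $\mathfrak V_E(\mathcal F)\le24\,\mathbb ED_E+\kappa_1/m$.*

*Proof.* Let $T=\{i:\sigma_i=1\}$, and let $E[T]$ be the set of edges inside $T$. Then

$$\frac12\sum_{(i,j)\in E}(\sigma_i+\sigma_j)f(X_i,X_j)=\sum_{e\in E[T]}f(Z_e)-\sum_{e\in E[T^c]}f(Z_e).$$

Given $T$ and $X_T$, the right side has expectation $\sum_{e\in E[T]}f(Z_e)-|E[T^c]|\,Pf$. Averaging this last expression over $T$, with all instances fixed, gives $S_E(f)/4$. Two applications of Jensen's inequality prove the first claim. Lemma 3 gives the second.

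For the converse, write

$$\sum_{(i,j)\in E}(\sigma_i+\sigma_j)f(X_i,X_j)=2S_{E[T]}(f)-2S_{E[T^c]}(f)+Pf\sum_id_i\sigma_i .$$

The last term has expected supremum at most $(\sum d_i^2)^{1/2}\le\kappa_1$. Now fix $T$. By symmetry,

$$\mathbb E[S_E(f)\mid X_T]=S_{E[T]}(f)+\sum_{i\in T}a_if_1(X_i),$$

where $a_i\le d_i$ counts the neighbors of $i$ outside $T$. The map $a\mapsto\mathbb E\|\sum_i a_if_1(X_i)\|$ is convex, so its maximum over $\prod_i[0,d_i]$ is attained at a corner. At a corner, the sum is a conditional expectation of $L_E$. Lemma 1 thus bounds this maximum by $5\mathbb E\|S_E\|$. Hence $\mathbb E\|S_{E[T]}\|\le6\mathbb E\|S_E\|$ for every $T$, and the claim follows. ∎

On a matching, the multipliers $\sigma_i+\sigma_j$ are independent, symmetric and bounded by $2$. By the contraction principle, any partition of $E$ into matchings $E_1,E_2,\dots$ gives

$$\mathfrak V_E(\mathcal F)\le\frac2m\sum_k\mathbb E\Big\|\sum_{e\in E_k}\sigma_ef(Z_e)\Big\|.\tag{4}$$

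The same argument applies to fractional partitions. The right side is the complexity of Usunier et al. (2006). Together with (1), this shows that Theorem 1 recovers their bound up to constants.

### 4.3 Slice Dimension

We now bound the defect explicitly. Call $F\subseteq E$ *one-way* if $F\subseteq I\times J$ for some disjoint vertex sets $I$ and $J$. For such a set, put

$$\Psi_F(f)=\sum_{(i,j)\in F}\sigma_i\sigma_jf(X_i,X_j).$$

**Lemma 5.** *Let $\mathcal F$ be binary, with slice dimension at most $v$. Then*

$$\mathbb E\|S_E\|\le C\kappa_v+16\max_{F\subseteq E\text{ one-way}}\mathbb E\|\Psi_F\|.$$

*If $F$ is a one-way star with $a$ edges, then $\mathbb E\|\Psi_F\|\le C\sqrt{va}$.*

*Proof.* The sum $S_E$ is four times the average of $S_{E\cap(T\times T^c)}$ over $T\subseteq[n]$. It therefore suffices to show that $\mathbb E\|L_F\|\le C\kappa_v$ and $\mathbb E\|Q_F\|\le4\mathbb E\|\Psi_F\|$ for one-way $F\subseteq I\times J$.

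The $f_1$-part of $L_F$ is $\sum_ia_if_1(X_i)$, with $0\le a_i\le d_i$. The terms with $i\le v$ contribute at most $\sum_{i\le v}d_i$. Note that $f_1(x)$ is the average of $f(x,y)-\mathbb Ef(X_1,y)$ over $y\sim\mu$. By Jensen's inequality, symmetrization of independent variables and (F2), the other terms contribute at most

$$2\sup_y\mathbb E\Big\|\sum_{i>v}a_i\sigma_if(X_i,y)\Big\|\le C\sqrt v\,\tau_v .$$

The $f_2$-part is handled identically.

For $Q_F$, take an independent copy $X'$ of the sample and set

$$\partial_{ij}f=f(X_i,X_j)-f(X_i',X_j)-f(X_i,X_j')+f(X_i',X_j').$$

Then $\mathbb E[\partial_{ij}f\mid X]=f_{12}(X_i,X_j)$. Swapping $X_i$ with $X_i'$ preserves the joint distribution and negates exactly the terms at vertex $i$. Therefore

$$\mathbb E\|Q_F\|\le\mathbb E\Big\|\sum_{(i,j)\in F}\sigma_i\sigma_j\partial_{ij}f\Big\|.$$

Since $I$ and $J$ are disjoint, each of the four resulting sums is distributed as $\pm\Psi_F$.

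For a star, the sign of the center factors out. Condition on the instances and apply (F2) to the slice at the center. ∎

Splitting a $d$-regular graph into stars already gives the rate $\sqrt{v/d}$. To do better, we must use the fact that the slices at different vertices constrain one another.

**Theorem 2.** *Let $\mathcal F$ be $[0,1]$-valued, with slice dimension at most $v$. For every graph and every distribution,*

$$\mathbb ED_E\le C\,\frac{\kappa_v+\nu_v+v^5m^{1/21}}m .\tag{5}$$

*Suppose that $m\ge v^7$. Then the last term can be omitted. In that case, for $\delta\in(0,1)$ and $p=\lceil\frac12\ln\frac1\delta\rceil$, with probability at least $1-\delta$,*

$$D_E\le\frac{C(\kappa_v+\nu_v)+\kappa_p}m\le C'\left(\sqrt{\frac\rho m\Big(v+\ln\frac1\delta\Big)}+\frac{vn}m\right).\tag{6}$$

*Proof.* By thresholding, assume that $\mathcal F$ is binary. Put $\Lambda=\kappa_v+\nu_v$. If $m<v^2$, then $\Lambda\ge m/2$ by (2), and (5) is trivial. So assume that $m\ge v^2$, in which case

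$$(vm)^{2/3}\le2\Lambda.\tag{7}$$

Discard isolated vertices, so that $n\le2m$. Put $\ell=\ln(em)$ and $\eta=1/100$. By Lemma 5, it suffices to bound $\mathbb E\|\Psi_F\|$ for a fixed one-way set $F\subseteq I\times J$.

*Step 1: Vertices of high degree.* Let $\theta=(\kappa_v^2/v)^{1/3}$. Edges that meet the first $v$ vertices contribute at most $\kappa_v$. Among the other edges, split those that meet a vertex with $d_i>\theta$ into stars centered at such vertices. By Lemma 5, they contribute at most

$$C\sqrt v\sum_{i>v,\ d_i>\theta}\sqrt{d_i}\le C\sqrt v\,\theta^{-3/2}\tau_v^2\le C\kappa_v .$$

Remove all of these edges from $F$. If none remain, we are done. Otherwise, let $a_i$ be the degree of $i$ in what remains of $F$, and let $\Delta=\max_ia_i$. Then $1\le\Delta\le\min\{\theta,m\}$.

*Step 2: Approximation at every vertex.* Let $k_*$ be the least power of two that is at least $\Delta m^\eta$. Call $k=1,2,4,\dots,k_*$ the *levels*. There are at most $C\ell$ levels.

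Draw auxiliary instances $W_1,\dots,W_{k_*}$ independently from $\mu$. Write $f\sim_kg$ if $f$ and $g$ agree at $(X_i,W_s)$ and at $(W_s,X_i)$ for all $i\le n$ and $s\le k$. These equivalence relations are nested. Applying (F1) to the two slices at each $W_s$ shows that $\sim_k$ has at most

$$(n+1)^{2vk}\le e^{Cvk\ell}\tag{8}$$

classes.

Let $b_i(k)$ be the largest number of edges $e\in F$ at vertex $i$ with $f(Z_e)\ne g(Z_e)$, over all pairs $f\sim_kg$. Suppose that $a_i\ge1$, and condition on $X_i$. The $a_i$ neighboring instances and $W_1,\dots,W_k$ are i.i.d. Apply Lemma 4 to the slices $f(X_i,\cdot)$ if $i\in I$, and to $f(\cdot,X_i)$ if $i\in J$. With $\Pi=(a_i+k+1)^v$, this gives

$$\Pr\big[b_i(k)\ln(1+k/a_i)\ge t\big]\le e^{Cv\ell-t}.$$

Let $M$ be the maximum of $1$ and all the variables $b_i(k)\ln(1+k/a_i)$, over levels $k$ and vertices with $a_i\geq1$. There are at most $Cm\ell$ such variables. A union bound and integration yield

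$$\mathbb EM\le Cv\ell.\tag{9}$$

We have $\ln(1+x)\ge x/(1+x)$, and also $\ln(1+k_*/a_i)\ge\ln(1+m^\eta)\ge c\ell$. So, for every vertex and level,

$$b_i(k)\le M\Big(1+\frac{a_i}k\Big),\qquad b_i(k_*)\le\frac{CM}\ell.\tag{10}$$

Let $\pi_kf$ be the first member of the $\sim_k$-class of $f$ in a fixed enumeration of $\mathcal F$, and let $\pi_{1/2}f=0$. These functions do not depend on the signs, and

$$f=(f-\pi_{k_*}f)+\sum_{\text{levels }k}(\pi_kf-\pi_{k/2}f).$$

*Step 3: The remainder.* Let $U$ be the set from Lemma 2. For every $f$, the function $f-\pi_{k_*}f$ is nonzero on at most $\nu_v+\sum_{i\in U}b_i(k_*)$ edges of $F$. By (9) and (10),

$$\mathbb E\sup_f|\Psi_F(f-\pi_{k_*}f)|\le\nu_v+C|U|v\le C\nu_v .$$

The choice of $k_*$ is what cancels the logarithm here.

*Step 4: The increments.* Fix a level $k$. Let $A$ be the $I\times J$ matrix with entries $(\pi_kf-\pi_{k/2}f)(X_i,X_j)$ on $F$ and zeros elsewhere. It depends on $f$ only through its $\sim_k$-class, so (8) bounds the number of such matrices. Its entries lie in $\{0,\pm1\}$.

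The row or column of $A$ indexed by $i$ has at most $2M(1+a_i/k)$ nonzero entries. For $k=1$ this holds because $M\ge1$. For $k\ge2$ it follows from (10), because $\pi_kf\sim_{k/2}\pi_{k/2}f$.

The operator norm of a matrix is at most its largest absolute row or column sum. For the Frobenius norm, we count nonzero entries using $U$. This gives

$$\|A\|_{\rm op}\le2M\Big(1+\frac\Delta k\Big),\qquad \|A\|_{\rm F}^2\le\nu_v+\sum_{i\in U}2M\Big(1+\frac{a_i}k\Big)\le\nu_v+4M\Big(\frac{\nu_v}v+\frac mk\Big).$$

Apply (F4) conditionally on $X$ and $W$, with $H=Cvk\ell$. Then use (9) and Jensen's inequality. The expected supremum at level $k$ is at most

$$C\Big(\ell\sqrt{vk\nu_v}+v\ell\sqrt m+v^2\ell^2(k+\Delta)\Big).$$

*Step 5: Summation.* Sum over the levels; the terms that depend on $k$ form geometric series. Use the inequalities

$$\ell\sqrt{vk_*\nu_v}\le\nu_v+v\ell^2k_*,\qquad \ell\Delta\le Ck_*,\qquad k_*\le2\theta m^\eta.$$

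Together with Step 3, we obtain

$$\mathbb E\|\Psi_F\|\le C\big(\nu_v+v\ell^2\sqrt m+v^2\ell^2m^\eta\theta\big).$$

By the weighted AM–GM inequality and (7),

$$v\ell^2\sqrt m=\big((vm)^{2/3}\big)^{3/4}(v^2\ell^8)^{1/4}\le2\Lambda+v^2\ell^8,$$

$$v^2\ell^2m^\eta\theta=\kappa_v^{2/3}\big(v^5\ell^6m^{3\eta}\big)^{1/3}\le\Lambda+v^5\ell^6m^{3\eta}.$$

Since $3\eta<1/21$, both $\ell^8$ and $\ell^6m^{3\eta}$ are at most $Cm^{1/21}$. Adding the contribution of Step 1 proves (5).

If $m\ge v^7$, then $v^5m^{1/21}\le(vm)^{2/3}\le2\Lambda$. Lemma 3 and (1) now give (6). ∎

Each of $\kappa_v$, $\kappa_p$ and $\nu_v$ is needed, on every graph.

**Theorem 3.** *For all $v$ and $m$, there are two symmetric binary classes of slice dimension at most $v$, each with its own distribution, with the following property. For every graph with $m$ edges and every integer $p\ge1$, their uniform defects satisfy, respectively,*

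$$(\mathbb ED_E^p)^{1/p}\ge c\,\frac{\kappa_v+\kappa_p}m\qquad\text{and}\qquad\mathbb ED_E\ge c\,\frac{\nu_v}m .$$

*Consequently, for every graph with $m\ge v^7$ and every integer $p\ge1$,*

$$c\,\frac{\kappa_v+\kappa_p+\nu_v}m\le\sup_{\mathcal F,\mu}\,(\mathbb ED_E^p)^{1/p}\le C\,\frac{\kappa_v+\kappa_p+\nu_v}m,$$

*where the supremum is over all distributions and all classes of slice dimension at most $v$.*

*Proof.* For the first class, let $\mu$ be uniform on $[v]\times\{\pm1\}$, and write $X_i=(u_i,\xi_i)$. For $s\in\{\pm1\}^v$, let

$$f^s\big((u,\xi),(u',\xi')\big)=\mathbf 1[\xi=s_u\text{ and }\xi'=s_{u'}].$$

There are $2^v$ functions, so the slice dimension is at most $v$. We have $L_E(f^s)=\frac14\sum_id_is_{u_i}\xi_i$. Taking a single $s$ and using (F5) and Lemma 1 gives the term $\kappa_p$.

Maximizing over $s$ and using (F5) instead gives

$$\mathbb E\|L_E\|=\frac14\sum_{u=1}^v\mathbb E\Big|\sum_{i:u_i=u}d_i\xi_i\Big|\ge cv\,\mathbb E\Big(\sum_i\zeta_id_i^2\Big)^{1/2},$$

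where the $\zeta_i$ are independent Bernoulli$(1/v)$ variables. For each $i\le v$, with probability at least $1/(ev)$, $\zeta_i$ is the only nonzero variable among $\zeta_1,\dots,\zeta_v$. These events are disjoint, so $\mathbb E\|L_E\|\ge c\sum_{i\le v}d_i$.

If $\tau_v^2\le vd_v^2$, then $\sum_{i\le v}d_i\ge\kappa_v/2$. Otherwise, put $Y=\sum_{i>v}\zeta_id_i^2$, so that $\mathbb EY=\tau_v^2/v>d_v^2$. Then $\mathbb EY^2\le(\mathbb EY)^2+d_v^2\,\mathbb EY\le2(\mathbb EY)^2$, and Hölder's inequality gives

$$v\,\mathbb E\sqrt Y\ge v\,\frac{(\mathbb EY)^{3/2}}{(\mathbb EY^2)^{1/2}}\ge\sqrt{v/2}\;\tau_v .$$

In both cases $\mathbb E\|L_E\|\ge c\kappa_v$, and Lemma 1 gives the term $\kappa_v$.

For the second class, let $\mu$ be uniform on $[N]$, with $N=4vm^2$. Take the adjacency functions of all simple graphs on $[N]$ of maximum degree at most $v$. Every slice is supported on at most $v$ points, so the slice dimension is at most $v$, and $mPf\le mv/N\le1/4$. With probability at least $1/2$, the instances at the at most $2m$ non-isolated vertices are distinct. On that event, some $f$ is a copy of a subgraph attaining $\nu_v$. Hence $\|S_E\|\ge\nu_v-1/4\ge3\nu_v/4$.

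The final upper bound follows from Theorem 2 and Lemma 3. ∎

Both classes are 0-1 loss classes: take the target $r\equiv1$ and the hypotheses $1-2f$.

### 4.4 Discussion of Bounds

The edges of a graph of maximum degree $d$ split into $d+1$ matchings (Vizing, 1964). Hence $\nu_1\le\nu_v\le(v+1)\nu_1$. Taking the $v$ largest color classes also shows that $\nu_v=\Theta(vn)$ for a $d$-regular graph with $d\ge v$. Combining these facts with (1) and Theorem 3 gives the following.

**Corollary 1.**

*(a) Fix $v$. Along a sequence of graphs, $\sup_{\mathcal F,\mu}\mathbb ED_E\to0$ if and only if $\rho/m\to0$ and $\nu_1/m\to0$.*

*(b) On every $d$-regular graph with $d\ge v$ and $m\ge v^7$,*

$$\sup_{\mathcal F,\mu}\mathbb ED_E=\Theta\Big(\sqrt{\frac vn}+\frac vd\Big).$$

There are thus exactly two obstructions to uniform convergence: a star, or a matching, that holds a constant fraction of the edges. Coloring arguments regard a matching as the ideal training set. For the second class of Theorem 3, however, every matching of distinct instances is shattered. The right side of (4) is then at least a constant on every graph, while the true defect can be as small as $\sqrt{v/n}$.

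When the ordinary VC dimension $V$ of a binary class is finite, part of the intent of (3) survives. In Lemma 5 there are then at most $(m+1)^V$ matrices, each with Frobenius norm at most $\sqrt m$ and operator norm at most $\rho$. So (F4) gives

$$\mathbb ED_E\le C\left(\sqrt{\frac{v\rho}m}+\sqrt{\frac{V\ln(em)}m}+\frac{V\rho\ln(em)}m\right).$$

In the two square-root terms, only the slice dimension is multiplied by $\rho$.

Two limitations should be noted. For arbitrary graphs with $m<v^7$, we do not know whether the last term of (5) can be removed. Also, our lower bounds concern the uniform defect, and do not bound the risk of every learning algorithm.

## 5 Subsampling and the Optimal Rate of Uniform Convergence

Fix an orientation of all $\binom n2$ pairs, and call the resulting edge set $K$. The *random labeler* chooses $E$ uniformly among the $m$-subsets of $K$. Probabilities now include this choice, and the class and distribution are fixed beforehand. For this labeler, no relation between $m$ and $v$ is needed.

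**Lemma 6.** *Let $\mathcal F$ have slice dimension at most $v\le n$. Fix the instances, and let $P_nf$ be the average of $f(Z_e)$ over $e\in K$. If $e_1,\dots,e_m$ are independent and uniform on $K$, then*

$$\mathbb E\Big\|\frac1m\sum_{s=1}^mf(Z_{e_s})-P_nf\Big\|\le C\Big(\sqrt{\frac vn}+\frac{vn}m\Big).$$

The proof is in Appendix A.

**Theorem 4.** *Let $v\ge1$, $n\ge2$ and $1\le m\le\binom n2$. For the random labeler,*

$$\sup_{\mathcal F,\mu}\mathbb ED_E=\Theta\Big(\min\Big\{1,\ \sqrt{\frac vn}+\frac{vn}m\Big\}\Big),$$

*where the supremum is over classes of slice dimension at most $v$ and the constants are universal. For each such class and each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$D_E\le C\left(\sqrt{\frac{v+\ln(1/\delta)}n}+\frac{vn}m\right).$$

*Proof.* The upper bounds are trivial unless $v\le n\le m$, so assume this. We have $D_E\le D_K+\Gamma$, where $\Gamma=\|\frac1m\sum_{e\in E}f(Z_e)-P_nf\|$.

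Every one-way subset of $K$ splits into at most $n$ stars. So Lemma 5 and (1) give $\mathbb ED_K\le C\sqrt{v/n}$. By Lemma 3, $D_K\le C\sqrt{(v+\ln(1/\delta))/n}$ with probability at least $1-\delta/2$.

Now fix the instances, and let $\Gamma'$ be the supremum in Lemma 6. We compare $\Gamma$ with $\Gamma'$ in the manner of Hoeffding (1963). Generate $E$ by extending the set $\{e_1,\dots,e_m\}$ uniformly at random to size $m$. Given $E$, each $e_s$ is uniform on $E$. By Jensen's inequality and (F3), $\mathbb E\Gamma\le\mathbb E\Gamma'$, and for $t>0$,

$$\mathbb Ee^{t\Gamma}\le\mathbb Ee^{t\Gamma'}\le\exp\big(t\,\mathbb E\Gamma'+t^2/(8m)\big).$$

Hence $\Gamma\le\mathbb E\Gamma'+\sqrt{\ln(2/\delta)/(2m)}$ with probability at least $1-\delta/2$. Lemma 6 completes both upper bounds.

For the lower bound, recall that the two classes of Theorem 3 depend only on $v$ and $m$. It therefore suffices to bound $\mathbb E\kappa_v$ and $\mathbb E\nu_v$ from below. Taking $U=[n]$ in (1) gives $\kappa_v\ge2m\min\{1,\sqrt{v/n}\}$.

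Next, choose $m'=\min\{m,\lceil vn/16\rceil\}$ edges of $E$ uniformly at random. On average, each meets $4(m'-1)/(n+1)\le v/4$ of the others. By Markov's inequality, it meets fewer than $v$ of them with probability at least $3/4$. The edges with this property form a subgraph of maximum degree at most $v$. Thus $\mathbb E\nu_v\ge3m'/4$. ∎

Finally, suppose that only the number of labels is limited.

**Corollary 2.** *Fix $v$ and $m$. Taking the infimum over all $n$ and all deterministic or randomized labelers,*

$$\inf\ \sup_{\mathcal F,\mu}\ \mathbb ED_E=\Theta\big(\min\{1,(v^2/m)^{1/3}\}\big).$$

*Proof.* By (2), on every graph the expected defects of the two classes of Theorem 3 sum to at least $c\min\{1,(v^2/m)^{1/3}\}$. Averaging over the labeler's choice gives the lower bound.

The upper bound is trivial for $m<v^2$. Otherwise take $n=\lceil2(m^2/v)^{1/3}\rceil$. Then $n\ge2\sqrt m$, so $m\le\binom n2$, and Theorem 4 applies. ∎

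For small $\varepsilon$, uniform accuracy $\varepsilon$ therefore costs $\Theta(v^2/\varepsilon^3)$ labels. It is achieved with about $v/\varepsilon^2$ instances, each paired with about $v/\varepsilon$ random partners. Labeling all pairs of a sample costs $\Theta(v^2/\varepsilon^4)$ labels, and no number of disjoint pairs suffices in the worst case.

## A Proof of Lemma 6

By thresholding, assume that $\mathcal F$ is binary. Put $q=n/v\ge1$ and $\lambda=\ln(eq)$. By (F1), each slice has at most $e^{v\lambda}$ traces on the $n$ instances.

*Approximation.* For each integer $k$ with $v\le k\le n$, we construct a map $\pi_k$ on $\mathcal F$ that takes at most $e^{vk\lambda}$ values and satisfies

$$P_n|f-\pi_kf|\le12v\lambda/k\qquad\text{for all }f.\tag{11}$$

Given a $k$-subset $R$ of $[n]$, call two functions equivalent if they agree at $(X_i,X_j)$ for all $i\in[n]$ and $j\in R$. There are at most $e^{vk\lambda}$ classes. Let $\pi_kf$ be a representative of the class of $f$. For $k=n$, the functions $\pi_nf$ and $f$ agree on all pairs.

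For $k<n$, choose $R$ uniformly at random. Let $b_i$ be the largest number of indices $j$ for which two equivalent functions differ at $(X_i,X_j)$. Apply Lemma 4 to a random permutation of the instances, with $a=n-k$. This gives

$$\mathbb Eb_i\le\frac{1+2v\lambda}{\ln\big(n/(n-k)\big)}\le\frac{3v\lambda n}k .$$

So some $R$ has $\sum_ib_i\le3v\lambda n^2/k$. Dividing by $\binom n2\ge n^2/4$ proves (11).

*Chaining.* Take the levels $k=v,2v,4v,\dots$ below $n$, followed by $k=n$. There are at most $C\lambda$ levels, and they sum to at most $3n$. On $K$, write $f$ as the telescoping sum of the increments $\phi=\pi_kf-\pi_{k'}f$, where $k'$ is the level before $k$. The first increment is $\pi_vf$.

At level $k$ there are at most $e^{2vk\lambda}$ increments. Each has $|\phi|\le1$ and $P_n\phi^2\le36v\lambda/k$. The latter follows from (11) and $k'\ge k/2$, and is trivial at the first level. For $t>0$, the bound $e^{tx}\le1+tx+t^2e^tx^2$ on $[-1,1]$ gives

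$$\ln\mathbb E\exp\big(\pm t(\phi(Z_{e_1})-P_n\phi)\big)\le t^2e^tP_n\phi^2 .$$

Bounding a maximum by a sum of exponentials, we obtain, for every $t>0$,

$$\mathbb E\max_\phi\Big|\sum_{s=1}^m\big(\phi(Z_{e_s})-P_n\phi\big)\Big|\le Cv\lambda\Big(\frac kt+\frac{m\,te^t}k\Big).\tag{12}$$

*Summation.* Let $k_0=nq^{-1/4}=vq^{3/4}$.

- For $k\le k_0$, take $t=k/k_0$. Then (12) is at most $C\lambda(vnq^{-1/4}+mq^{-3/4})$.
- For $k>k_0$, take $t=\lambda/8$, so that $e^t=(eq)^{1/8}$. Then (12) is at most $C(vk+\lambda^2mq^{-5/8})$.

The sum over all levels is therefore at most

$$C\big(vn+\lambda^2q^{-1/4}\,vn+\lambda^3q^{-5/8}\,m\big)\le C\big(vn+mq^{-1/2}\big),$$

because $\lambda^2q^{-1/4}$ and $\lambda^3q^{-1/8}$ are bounded for $q\ge1$. Dividing by $m$ proves the lemma. ∎
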